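# The one-point Strong Maximum Principle for nonsmooth gauges: sharp conditions and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f\ge 0$ be a lower semicontinuous convex function vanishing exactly on $[0,a]$, $a>0$, and let $\rho_F$ be the gauge of a convex body $F\subset\mathbb R^n$, $n\ge2$. For smooth $F$, Goncharov and Santos proved that, on a bounded domain star-shaped about $x_0$, a continuous minimizer of $\int f(\rho_F(\nabla u))$ lying above the cone $u(x_0)+a\rho_{F^0}(x-x_0)$ coincides with it. We determine how far smoothness can be weakened. If $f'_+(a)$ is $0$ or $+\infty$, it can be dropped. Otherwise the principle holds on all such domains if and only if the extreme points of the polar body $F^0$ are dense in its boundary. In this second case we also characterize the strictly star-shaped domains on which it holds, unless $f$ is a multiple of $(t-a)^+$. An example shows that this exception is necessary.

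**Key words:** *Strong Maximum Principle, convex variational problems, nonsmooth gauge, extreme points, obstacle problem*

**Mathematical Subject Classification (2020):** 49J10, 35B50, 49N15, 52A20

## 1 Introduction

The Strong Maximum Principle (SMP) makes sense for convex variational problems that have no usable Euler–Lagrange equation. Cellina [4] found the exact conditions for its validity when the lagrangean is rotationally invariant. Goncharov and Santos [6] extended them to the functional

$$\int_\Omega f(\rho_F(\nabla u(x)))\,dx, \tag{1.1}$$

where $F$ is an arbitrary compact convex set with $0\in\operatorname{int}F$.

One of these conditions is that $f$ vanish only at zero. For functions $f$ vanishing on an interval $[0,a]$, a substitute was proposed in [6], with cones in the place of constants. The *one-point SMP* holds in $\Omega$ at $x_0$ if every continuous minimizer $u$ of (1.1) such that

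$$u(x)\ge u(x_0)+a\rho_{F^0}(x-x_0),\qquad x\in\Omega, \tag{1.2}$$

satisfies (1.2) with equality. By [6, Corollary 3] this is so when $\Omega$ is densely star-shaped about $x_0$ and $F$ is *smooth*. The proof advances along segments by steps controlled by the rotundity of $F^0$. The multi-point version [6, Theorem 6] also assumes smoothness. The class of test functions was later enlarged to inf- and sup-convolutions in [7].

Since the classical SMP requires nothing of $F$, smoothness might seem to be an artifact of the proof. As far as we know, this has not been decided. We show that it cannot be removed in general, and we find its exact replacement for $n\ge2$ and bounded domains. The answer depends on $\kappa:=f'_+(a)$.

If $\kappa=0$ or $\kappa=+\infty$, the one-point SMP holds on densely star-shaped domains for every $F$ (Corollary 1). If $0<\kappa<+\infty$, we prove the following.

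* It holds on all densely star-shaped domains, or equivalently on all convex ones, if and only if *the extreme points of $F^0$ are dense in $\partial F^0$* (Theorem 3). This means smoothness of $F$ when $n=2$, and is strictly weaker for every $n\ge3$.
* Suppose that $f$ is not the function $\kappa(t-a)^+$. Then the principle holds on a given strictly star-shaped (for instance, convex) domain if and only if, for a dense set of points $x$, *all* the $\rho_{F^0}$-geodesics from $x_0$ to $x$ stay in the domain (Theorem 4). For the excluded function this criterion is false in general (Example 3).
* The version for inf-convolutions over arbitrary compact sets holds on all convex domains if and only if $F$ is smooth. For countable compact sets, density of the extreme points is again the exact condition (Theorem 5).

For example, the lagrangeans $((\|\xi\|_1-1)^+)^2$ and $(\|\xi\|_1^2-1)^+$ have the same zero set and the same growth. On a Euclidean ball centred at $x_0$, the first satisfies the one-point SMP for all $n\ge2$. The second satisfies it for $n=2$ and violates it for all $n\ge3$.

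The positive results (Section 3) rest on the comparison method of [4, 5, 6]. Most of the work lies in the counterexamples, which must be built with no regularity of $F$. In Section 4 we let a small flux enter $\Omega$ along geodesics, and then concentrate it, within the faces of $F^0$, until its density reaches $\kappa$. This produces a superminimizer that differs from the cone by a small bump. In Section 5 an obstacle problem turns it into a minimizer. Sections 6 and 7 contain the main theorems.

Three further ideas are borrowed. The freedom to choose a calibration on a facet is familiar from the theory of crystalline curvature [1]. Divergence bounds obtained through approximation by finitely many cones are used in [2, 3]. The translation argument for Lipschitz bounds is classical (see [8]).

## 2 Preliminaries

Throughout, $n\ge2$, the set $F\subset\mathbb R^n$ is compact and convex with $0\in\operatorname{int}F$, and all domains are open and bounded. The function $f:\mathbb R^+\to\mathbb R^+\cup\{+\infty\}$ is convex and lower semicontinuous, and $\{f=0\}=[0,a]$ with $0<a<+\infty$. Replacing $F$ by $aF$ and $f(t)$ by $f(at)$, and translating, we assume that

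$$a=1,\qquad x_0=0,\qquad u(x_0)=0.$$

We write $L:=f\circ\rho_F$, $K:=F^0$, $N:=\rho_K$ and $\kappa:=f'_+(1)$. Thus $\kappa=+\infty$ means that $\operatorname{dom}f=[0,1]$, and otherwise $\partial f(1)=[0,\kappa]$. The Euclidean norm is $\|\cdot\|$. For Convex Analysis we refer to [9].

We have $\langle\xi,v\rangle\le\rho_F(\xi)N(v)$. If $x\neq0$ and $\xi\in\partial N(x)$, then $\rho_F(\xi)=1$ and $\langle\xi,x\rangle=N(x)$. For a.e. $x$ we can therefore define the face

$$\Phi(x):=\{v\in K:\langle v,\nabla N(x)\rangle=1\},$$

which is convex and contains $x/N(x)$. The set $F$ is smooth exactly when every point of $\partial K$ is an extreme point of $K$.

We call $w:\mathbb R^n\to\mathbb R$ *$\beta$-Lipschitz* if $w(x)-w(y)\le\beta N(x-y)$ for all $x,y$. For a locally Lipschitz function this means that $\nabla w\in\beta F$ a.e.

Let $v\in K$, $\langle v,\xi\rangle=\rho_F(\xi)$ and $0\le\lambda\in\partial f(\rho_F(\xi))$. Then for every $\eta$

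$$L(\eta)\ge L(\xi)+\lambda(\rho_F(\eta)-\rho_F(\xi))\ge L(\xi)+\lambda\langle v,\eta-\xi\rangle, \tag{2.1}$$

that is, $\lambda v\in\partial L(\xi)$. If $\lambda>0$ and both inequalities are equalities, then

$$\langle v,\eta\rangle=\rho_F(\eta)\in\partial f^*(\lambda). \tag{2.2}$$

As in [6], put $\varphi(\lambda):=\max\partial f^*(\lambda)$ for $0<\lambda<b:=\lim_{t\to\infty}f(t)/t$. The set $\partial f^*(\lambda)$ is a singleton for all but countably many such $\lambda$. If $\kappa>0$, then $\varphi=1$ on $]0,\kappa[$. If $\kappa=0$, then $\varphi>1$ and $\varphi(0+)=1$.

Set $\mathcal E(u):=\int_\Omega L(\nabla u)\,dx$. A *minimizer* in $\Omega$ is a continuous $u\in W^{1,1}(\Omega)$ with $\mathcal E(u)<+\infty$ such that $\mathcal E(u)\le\mathcal E(u+\psi)$ for all $\psi\in W_0^{1,1}(\Omega)$. For a *superminimizer* we require this only when $\psi\ge0$, and for a *subminimizer* only when $\psi\le0$. The identity

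$$\mathcal E(u\vee w)+\mathcal E(u\wedge w)=\mathcal E(u)+\mathcal E(w) \tag{2.3}$$

shows that a function with both properties is a minimizer.

Let $\Gamma\subset\Omega$ be nonempty and compact, and let $\theta:\Gamma\to\mathbb R$ satisfy $\theta(y)-\theta(y')\le N(y-y')$. The *test function*

$$\hat u(x):=\min_{y\in\Gamma}\{\theta(y)+N(x-y)\} \tag{2.4}$$

is $1$-Lipschitz and equals $\theta$ on $\Gamma$. We say that *SMP holds in $\Omega$ for $\hat u$* if every minimizer $u\ge\hat u$ with $u=\theta$ on $\Gamma$ coincides with $\hat u$. The one-point SMP is the case $\Gamma=\{0\}$, $\hat u=N$. The substitution $u(x)\mapsto-u(-x)$, $\Omega\mapsto-\Omega$ converts all our statements into their counterparts for maxima.

The geodesics from $0$ to $x$ fill the compact set

$$I(x):=\{z:N(z)+N(x-z)=N(x)\}.$$

By homogeneity and the triangle inequality,

$$[0,x]\subset I(x),\qquad I(tx)=tI(x)\ \ (t>0),\qquad z\in I(x)\Rightarrow I(z)\subset I(x). \tag{2.5}$$

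Moreover, for $x\ne0$,

$$I(x)=[0,x]\iff x/N(x)\text{ is an extreme point of }K. \tag{2.6}$$

Indeed, if $z\in I(x)\setminus\{0,x\}$, then $x/N(x)$ is a proper convex combination of $z/N(z)$ and $(x-z)/N(x-z)$. Conversely, if $x/N(x)$ is the midpoint of distinct points $v,v'\in K$, then $N(x)v/2\in I(x)\setminus[0,x]$.

For a domain $\Omega\ni0$ we define the *geodesic star*

$$G(\Omega):=\{x:I(x)\subset\Omega\}.$$

The domain is *densely star-shaped* if the points $x$ with $[0,x]\subset\Omega$ are dense in it. It is *strictly star-shaped* if $t\overline\Omega\subset\Omega$ for $0\le t<1$. Every convex domain containing $0$ is strictly star-shaped.

Finally, let $X$ be a locally bounded vector field with $\operatorname{div}X\le h\in L^1_{loc}$ in the sense of distributions. For locally Lipschitz functions $\omega\ge0$ and $w$ we have

$$\operatorname{div}(\omega X)\le\omega h+\langle\nabla\omega,X\rangle, \tag{2.7}$$

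$$\langle\nabla w,X\rangle\ge0\ \text{ a.e.}\quad\Longrightarrow\quad\operatorname{div}(\mathbf 1_{\{w\le0\}}X)\le\mathbf 1_{\{w\le0\}}h. \tag{2.8}$$

The first rule holds because, by mollification, nonnegative Lipschitz test functions are allowed. The second follows from it with $\omega=(1-w^+/\varepsilon)^+$ and $\varepsilon\to0$.

## 3 Propagation of contact

The following comparison statement is essentially contained in the proof of [6, Theorem 1]. We prove it in the form needed here.

**Lemma 1** *Let $u$ be a minimizer in $\Omega$. Given $q\in\mathbb R^n$, $c\in\mathbb R$, $\alpha>0$ and $0<\delta<b$, put*

$$S(x):=c-\int_\alpha^{N(q-x)}\varphi\big(\delta(\alpha/r)^{n-1}\big)\,dr.$$

*Let $D$ be open with $\overline D\subset\Omega\cap\{x:N(q-x)\ge\alpha\}$. If $u\ge S$ on $\partial D$, then $u\ge S$ in $D$.*

**Proof.** Put $v:=(q-x)/N(q-x)$ and $\lambda:=\delta(\alpha/N(q-x))^{n-1}$. The field $\lambda v$ is divergence free by Euler's identity, and $\langle v,\nabla S\rangle=\rho_F(\nabla S)=\varphi(\lambda)$ a.e.

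For $\varepsilon>0$ the function $\psi:=(S-\varepsilon-u)^+\mathbf 1_D$ has compact support in $D$. Minimality and the equality $\int\langle\lambda v,\nabla\psi\rangle=0$ give

$$\int_{\{\psi>0\}}\big[L(\nabla u)-L(\nabla S)-\lambda\langle v,\nabla u-\nabla S\rangle\big]\,dx\le0.$$

By (2.1) the integrand vanishes a.e. Since $n\ge2$, the set $\partial f^*(\lambda(x))$ is a singleton for a.e. $x$. Hence (2.2) yields $\langle v,\nabla u\rangle=\langle v,\nabla S\rangle$ a.e. on $\{\psi>0\}$. Therefore $n\int\psi=\int\langle q-x,\nabla\psi\rangle=0$, and we let $\varepsilon\to0$. ∎

For a test function (2.4) put

$$J(q):=\{x\in\mathbb R^n:\hat u(x)+N(q-x)=\hat u(q)\},$$

and let $\Gamma(q)$ be the set of $y\in\Gamma$ at which the minimum defining $\hat u(q)$ is attained. The triangle inequality gives

$$J(q)=\bigcup_{y\in\Gamma(q)}\big(y+I(q-y)\big). \tag{3.1}$$

**Theorem 1** *Let $u\ge\hat u$ be a minimizer in $\Omega$ with $u=\theta$ on $\Gamma$, and let $q\in\Omega$. Then $u(q)=\hat u(q)$ in each of the following cases:*

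**(i)** *$\kappa\in\{0,+\infty\}$ and $[y,q]\subset\Omega$ for some $y\in\Gamma(q)$;*

**(ii)** *$J(q)\subset\Omega$.*

**Proof.** **(i)** If $\kappa=+\infty$, then $\nabla u\in F$ a.e. Mollifying near the segment, we get $u(q)\le u(y)+N(q-y)=\hat u(q)$.

Let $\kappa=0$. On $[y,q]$ we have $\hat u(x)=\theta(y)+N(x-y)$. After subdividing the segment, it suffices to treat two points, again called $y$ and $q$, such that

$$t:=N(q-y)>0,\qquad u(y)=\hat u(y)=\hat u(q)-t,\qquad q-2tK\subset\Omega.$$

Suppose that $u(q)>\hat u(q)$. Put $\mu:=\hat u(q)-2t$ and

$$S(x):=\mu+\int_{N(q-x)}^{2t}\varphi\big(\delta(\alpha/r)^{n-1}\big)\,dr.$$

Where $N(q-x)=2t$, we have $u\ge\hat u\ge\mu=S$. Where $N(q-x)=\alpha$, we have $S\le\mu+2t\varphi(\delta)\le u$, provided that $\alpha<t$ and $\delta$ are small. Lemma 1 gives $u(y)\ge S(y)>\mu+t=u(y)$, a contradiction.

**(ii)** Take $y\in\Gamma(q)$. By (i) and (3.1) we may assume that $\kappa>0$. Suppose that $0<\varepsilon<u(q)-\hat u(q)$, and put $S(x):=\hat u(q)+\varepsilon-N(q-x)$. This function has the form required in Lemma 1, with any $\alpha$ and with $\delta<\kappa$.

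The set $J(q)$ is the set of minimum points of the coercive function $\hat u+N(q-\cdot)$. Hence $U:=\{\hat u<S\}$ has closure in $\Omega$ when $\varepsilon$ is small. Choose $\alpha$ so that $u>S$ on $q-\alpha K\subset\Omega$. Lemma 1, applied in $U\setminus(q-\alpha K)$, gives $u\ge S$ in $U$. But $y\in U$ and $S(y)=u(y)+\varepsilon$, a contradiction. ∎

By continuity we obtain the following.

**Corollary 1** *Let $\Omega\ni0$ be a domain. The one-point SMP holds in $\Omega$ if $G(\Omega)$ is dense in $\Omega$. When $\kappa\in\{0,+\infty\}$, it holds in every densely star-shaped domain, whatever $F$ is.*

## 4 The case $0<\kappa<+\infty$: construction of superminimizers

Let $s>0$, and let $Z\subset\{N=s\}$ be nonempty and compact. Put

$$d(x):=\min_{z\in Z}N(x-z),\qquad B(Z):=\{x:I(x)\cap Z\ne\varnothing\}.$$

Then $d+s\ge N$, with equality exactly on $B(Z)$. So $B(Z)$ is closed. By (2.5), $tB(Z)\subset B(Z)$ for $t\ge1$.

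**Lemma 2** *Let $B=B(Z)$. There is a measurable map $\zeta:\mathbb R^n\to\operatorname{co}Z$ such that the field $v_1(x):=(x-\zeta(x))/d(x)$ satisfies $v_1(x)\in\Phi(x)$ for a.e. $x\in B\setminus Z$, and*

$$\operatorname{div}(\mathbf 1_Bv_1)\le\mathbf 1_B\,\frac{n-1}{d}\qquad\text{in }\mathbb R^n\setminus Z. \tag{4.1}$$

**Proof.** Let $(z_i)$ be a dense sequence in $Z$. For fixed $k$, let $A_i$ be the set of points $x$ for which $i$ is the least index minimizing $N(x-z_j)$ over $j\le k$. Put $\zeta_k:=z_i$ on $A_i$.

If $x\in A_i$ and $y\in[z_i,x]$, then

$$N(y-z_j)\ge N(x-z_j)-N(x-y)\ge N(y-z_i),$$

and the last inequality is strict for $j<i$. Thus $y\in A_i$. For $0\le\psi\in C_c^1(\mathbb R^n)$ and $0<t\le1$ it follows that

$$t^n\int_{A_i}\psi(z_i+t(x-z_i))\,dx\le\int_{A_i}\psi\,dx.$$

Differentiating at $t=1$ and summing over $i$, we get $\operatorname{div}(x-\zeta_k)\le n$. Let $\zeta$ be the weak-star limit in $L^\infty$ of a subsequence of $(\zeta_k)$. It takes values in $\operatorname{co}Z$, and $\operatorname{div}(x-\zeta)\le n$. Since $N(x-\zeta_k)\to d$ and $N$ is convex, $N(x-\zeta)\le d$ a.e.

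Let $d$ be differentiable at $x$, and let $z$ be a cluster point of $(\zeta_k(x))$. Then $N(x-z)=d(x)$, so $d(z+t(x-z))=t\,d(x)$ for $0\le t\le1$. Hence $\langle\nabla d(x),x-z\rangle=d(x)$. Consequently $\langle\nabla d,x-\zeta_k\rangle\to d$ a.e., and $\langle\nabla d,x-\zeta\rangle=d$ a.e.

We have shown that $v_1\in K$ and $\langle\nabla d,v_1\rangle=1$ a.e. outside $Z$. By (2.7), $\operatorname{div}v_1\le(n-1)/d$ there. Since $\langle\nabla(d+s-N),v_1\rangle\ge0$, rule (2.8) gives (4.1). Finally, $\nabla d=\nabla N$ a.e. on $B$, so $v_1\in\Phi$ a.e. on $B\setminus Z$. ∎

Let $\Omega$ be strictly star-shaped. We call a point $q\in\partial\Omega$ *shaded* if there are $s>0$ and a closed Euclidean ball $A$, disjoint from $\overline\Omega$, such that

$$q\in\operatorname{int}B(A\cap\{N=s\}).$$

Every point near $q$ can then be reached by a geodesic passing through $A$.

**Theorem 2** *Let $0<\kappa<+\infty$, and let $\beta>1$ be an interior point of $\operatorname{dom}f$. Let $q$ be a shaded boundary point of a strictly star-shaped domain $\Omega$. Then there is a $\beta$-Lipschitz function $\bar u\ge N$ on $\mathbb R^n$ which is a superminimizer in $\Omega$, satisfies $\bar u(0)=0$ and $\bar u(q)>N(q)$, and equals $N$ outside a prescribed neighbourhood of $q$.*

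**Proof.** Put $T:=N(q)$ and $M:=\max_{v\in K}\|v\|$. Let $B$, $d$, $\zeta$, $v_1$ correspond to $Z=A\cap\{N=s\}$. The function $d$ has a positive minimum on $\overline\Omega$, and in particular $T>s$. We also use the radial field $v_0:=x/N$, whose divergence is $(n-1)/N$.

*Step 1. A strongly converging field.* On $B\setminus Z$ we have $d=N-s$, and therefore

$$v_1-v_0=\frac1{N-s}\Big(\frac{sx}{N}-\zeta\Big).$$

The point $sq/T$ lies in $\Omega$, so it is strictly separated from $A\supset\operatorname{co}Z$. Hence there are a unit vector $m$, a constant $c_0>0$ and a ball $V=\{\|x-q\|<2r\}\subset B\cap\{N>s\}$ such that

$$\langle m,v_1-v_0\rangle\ge c_0\quad\text{a.e. in }V. \tag{4.2}$$

Fix a Lipschitz function $\chi$ with compact support in $V$, such that $0\le\chi\le1$ and $\chi=1$ for $\|x-q\|\le r$. For $0<\varepsilon<T$ define

$$\tau:=T+\varepsilon-N,\qquad Q:=\{\|x-q\|\le M\tau\},\qquad \omega:=\frac\chi2\Big(1+\frac{\langle m,x-q\rangle}{\max\{M\tau,\|x-q\|\}}\Big).$$

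Then $Q$ is a compact neighbourhood of $q$ on which $\tau>0$, and $\omega$ is Lipschitz with values in $[0,1]$. The field

$$v:=\omega v_0+(1-\omega)\mathbf 1_Bv_1$$

belongs to $\Phi$ a.e. on $B\cap\Omega$ and vanishes outside $B$. By (4.1) and (2.7),

$$\operatorname{div}v\le C_1\mathbf 1_B+\langle\nabla\omega,v_0-v_1\rangle\quad\text{in }\Omega,$$

with $C_1$ independent of $\varepsilon$. The last term vanishes outside $V$. Since $\langle\nabla\tau,v_0-v_1\rangle=0$ a.e. in $V$, inequality (4.2) gives

$$\langle\nabla\omega,v_0-v_1\rangle\le2M\|\nabla\chi\|_\infty-\frac{c_0\chi}{2M\tau}\quad\text{a.e. in }Q.$$

On $Q$ we have $\chi=1$ whenever $\tau\le r/M$, so $\chi/\tau\ge1/\tau-M/r$ throughout $Q$. Also $\langle v,\nabla(\|x-q\|-M\tau)\rangle\ge0$ a.e. Thus (2.8) yields

$$\operatorname{div}(\mathbf 1_Qv)\le\mathbf 1_{Q\cap B}\Big(C-\frac c\tau\Big)\quad\text{in }\Omega, \tag{4.3}$$

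where $c,C>0$ do not depend on $\varepsilon$.

*Step 2. The density and the profile.* Put

$$\Lambda(t):=(T+\varepsilon-t)^{-c}e^{-Ct},\qquad0\le t<T+\varepsilon.$$

Fix $\varepsilon$ so small that $\Lambda(T-\varepsilon)>\Lambda(0)$. Then fix $0<h<\varepsilon$ so small that $q-2hK$ lies in $Q\cap V$ and in the prescribed neighbourhood. Let $t_0:=T-h>0$. Since $\log\Lambda$ is convex, $\Lambda\le\Lambda(t_0)$ on $[0,t_0]$, and $\Lambda$ is strictly increasing beyond $t_0$. Define

$$\lambda(t):=\min\{\kappa\Lambda(t)/\Lambda(t_0),\,f'_-(\beta)\},$$

and extend it by the constant $f'_-(\beta)$ for $t\ge T+\varepsilon$. This function is Lipschitz and piecewise smooth, and $\lambda\le\kappa$ on $[0,t_0]$. The quotient $\lambda/\Lambda$ is nonincreasing, so $\lambda'(N)\le\lambda(N)(c/\tau-C)$ a.e. in $Q$. By (4.3) and (2.7),

$$\operatorname{div}\big(\lambda(N)\mathbf 1_Qv\big)\le0\quad\text{in }\Omega. \tag{4.4}$$

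For $t>t_0$ we have $\kappa\le\lambda(t)\le f'_-(\beta)$. We may therefore set

$$\gamma(t):=\max\{\gamma\in[1,\beta]:\lambda(t)\in\partial f(\gamma)\},\qquad g(t):=\begin{cases}t,&t\le t_0,\\ t_0+\int_{t_0}^t\gamma,&t>t_0.\end{cases} \tag{4.5}$$

The function $\gamma$ is nondecreasing, and $\gamma>1$. Indeed, either $\lambda(t)>\kappa$, or $\lambda(t)=f'_-(\beta)$ and then $\gamma(t)=\beta$. Thus $g(t)>t$ for $t>t_0$.

*Step 3. Truncation.* Define

$$W(x):=\max\{N(x),\,T+h-N(q-x)\},\qquad\bar u:=\min\{g(N),W\}.$$

The function $W$ is $1$-Lipschitz and $\bar u$ is $\beta$-Lipschitz. Clearly $\bar u\ge N$, $\bar u(0)=0$ and $\bar u(q)>T$. If $\bar u(x)>N(x)$, then $N(x)>T-h$ and $N(x)+N(q-x)<T+h$. Hence

$$\{\bar u>N\}\subset q-2hK\subset Q\cap B. \tag{4.6}$$

Since $\langle v,\nabla(g(N)-W)\rangle\ge g'(N)-1\ge0$ a.e. on $B\cap\Omega$, the bounded field

$$\sigma:=\mathbf 1_{\{g(N)\le W\}}\,\lambda(N)\,\mathbf 1_Q\,v$$

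satisfies $\operatorname{div}\sigma\le0$ in $\Omega$, by (4.4) and (2.8). Using (2.1), we check that $\sigma\in\partial L(\nabla\bar u)$ a.e. in $\Omega$.

* On $\{g(N)>W\}$ we have $\sigma=0$ and $\nabla\bar u=\nabla W\in F$.
* On $\{N\le t_0\}$ we have $\bar u=N$, and $\sigma$ is an element of $\Phi$ multiplied by a number in $[0,\kappa]$.
* On the remaining set $\bar u=g(N)>N$. By (4.6), $\sigma=\lambda(N)v$ with $v\in\Phi$, and by (4.5), $\lambda(N)\in\partial f(g'(N))$.

Consequently $\mathcal E(\bar u+\psi)-\mathcal E(\bar u)\ge\int_\Omega\langle\sigma,\nabla\psi\rangle\ge0$ for all $0\le\psi\in W_0^{1,1}(\Omega)$. ∎

Shaded points will be found by a category argument.

**Lemma 3** *Let $V\ne\varnothing$ and $O$ be open sets such that $I(x)\cap O\not\subset[0,x]$ for every $x\in V$. Then there are $x_1\in V$, $s>0$ and a closed ball $A\subset O\setminus[0,x_1]$ with $x_1\in\operatorname{int}B(A\cap\{N=s\})$.*

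**Proof.** Given $x\in V$, take $z\in I(x)$ in the open set $O\setminus[0,x]$. Since $[0,z]\subset I(x)$, we may assume that $s:=N(z)>0$ is rational. Choose a closed ball $A\subset O\setminus[0,x]$ containing $z$, with rational centre and radius. In this way $V$ is covered by countably many sets

$$B(A\cap\{N=s\})\cap\{x\in V:A\cap[0,x]=\varnothing\}.$$

Each is the intersection of a closed set and an open set, hence is of type $F_\sigma$. By Baire's theorem one of them has an interior point. ∎

## 5 From superminimizers to minimizers

The function $f$ may grow linearly or take infinite values, so the Dirichlet problem does not directly provide continuous minimizers. We use two obstacles instead.

**Lemma 4** *Let $\beta>1$ and $f(\beta)<+\infty$. Let $\bar u\ge N$ be $\beta$-Lipschitz, equal to $N$ outside a compact set, and a superminimizer in $\Omega$. Let $R$ be $\beta$-Lipschitz with $R\le\bar u$ in $\Omega$. Assume that either $R$ is a subminimizer in $\Omega$ or $R\le N$ in $\Omega$. Put*

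$$\underline u:=\bar u\wedge(N\vee R),\qquad\mathcal K:=\{w\in W^{1,1}_{loc}(\mathbb R^n):\underline u\le w\le\bar u\}.$$

*Then some $\beta$-Lipschitz $u\in\mathcal K$ minimizes $\int_{\mathbb R^n}L(\nabla w)\,dx$ over $\mathcal K$, and this $u$ is a minimizer in $\Omega$.*

**Proof.** All members of $\mathcal K$ equal $N$ outside a fixed compact set, so we may integrate over any sufficiently large ball $D$. By compactness and lower semicontinuity, the integral attains its minimum over the $\beta$-Lipschitz members of $\mathcal K$ at some $u$.

Let $w\in\mathcal K$ have finite energy. The de la Vallée-Poussin theorem gives a finite, strictly convex, superlinear function $\Theta\ge0$ with $\int_D\Theta(\nabla w)<+\infty$. The functional with lagrangean $L+\Theta/k$ has a unique minimum point $u_k$ in $\mathcal K$.

We claim that $u_k$ is $\beta$-Lipschitz. For $y\in\mathbb R^n$ and any function $z$, write $z^y(x):=z(x+y)-\beta N(y)$. Then $\underline u^{\,y}\le\underline u$ and $\bar u^y\le\bar u$, and $u_k^y$ solves the problem with obstacles $\underline u^{\,y},\bar u^y$. The function $u_k\wedge u_k^y$ is admissible for that problem, while $u_k\vee u_k^y\in\mathcal K$. By (2.3), applied to the new lagrangean on a ball large enough for both problems, $u_k\vee u_k^y$ is a minimum point in $\mathcal K$. Uniqueness gives $u_k^y\le u_k$, which proves the claim.

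It follows that

$$\int_DL(\nabla u)\le\int_DL(\nabla u_k)\le\int_DL(\nabla w)+\frac1k\int_D\Theta(\nabla w).$$

Letting $k\to\infty$, we see that $u$ minimizes over all of $\mathcal K$.

Now let $0\le\psi\in W_0^{1,1}(\Omega)$, extended by zero. We have $0\le(u+\psi-\bar u)^+\le\psi$, so this function also lies in $W_0^{1,1}(\Omega)$. The minimality of $u$ in $\mathcal K$, followed by (2.3) and the superminimality of $\bar u$, gives

$$\mathcal E(u)\le\mathcal E((u+\psi)\wedge\bar u)\le\mathcal E(u+\psi).$$

In $\Omega$ we have $\underline u=N\vee R$, and $N$ is a minimizer since $\mathcal E(N)=0$. The symmetric argument, applied to $N$ and then if necessary to $R$, gives

$$\mathcal E(u)\le\mathcal E((u-\psi)\vee N\vee R)\le\mathcal E((u-\psi)\vee N)\le\mathcal E(u-\psi).$$

Thus $u$ is both a superminimizer and a subminimizer in $\Omega$. ∎

The next lemma shows that certain convex creases can be filled with a gain in energy. It will force the solution to leave the cone in $\Omega$ even when the lower obstacle is raised only outside $\Omega$.

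**Lemma 5** *Let $1<t_1<\beta$, where $\beta$ is an interior point of $\operatorname{dom}f$, and let $\partial f^*(\lambda_1)=\{t_1\}$ for some $\lambda_1>0$. Let $\rho_F(\xi_1)<t_1<\rho_F(\xi_2)$. Suppose that $u$ is $\beta$-Lipschitz and that*

$$u(q+x)\ge u(q)+\max\{\langle\xi_1,x\rangle,\langle\xi_2,x\rangle\}-o(\|x\|)\quad\text{as }x\to0.$$

*Then there are Lipschitz functions $\psi\ge0$, with arbitrarily small maximum and with support in arbitrarily small balls centred at $q$, such that $\int[L(\nabla u+\nabla\psi)-L(\nabla u)]\,dx<0$.*

**Proof.** Suppose not. We may take $q=0$ and $u(0)=0$. Put $\nu:=\xi_2-\xi_1$. Choose $\xi$ in the open segment $]\xi_1,\xi_2[$ with $\rho_F(\xi)=t_1$, and $v\in K$ with $\langle v,\xi\rangle=t_1$. Since $\langle v,\xi_1\rangle<t_1$, we have $\langle v,\nu\rangle>0$. For some $c>0$,

$$w(x):=u(x)-\langle\xi,x\rangle\ge c|\langle\nu,x\rangle|-o(\|x\|).$$

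The function $\Delta(\eta):=L(\xi+\eta)-L(\xi)-\lambda_1\langle v,\eta\rangle$ is continuous and nonnegative on $\beta F-\xi$, which is a compact neighbourhood of $0$. By (2.2), it vanishes only where $\langle v,\eta\rangle=0$. Put $\delta:=2^{-n-4}c\langle v,\nu\rangle$. By compactness there is a constant $C$ such that

$$|\langle v,\eta\rangle|\le\delta+C\Delta(\eta)\qquad\text{on }\beta F-\xi. \tag{5.1}$$

For a small $\varepsilon>0$, take a ball about $0$ on which $w\ge c|\langle\nu,x\rangle|-\varepsilon\|x\|/2$. Define $\psi_h:=(h-\varepsilon\|x\|-w)^+$ in this ball, and $\psi_h:=0$ outside it. For small $h>0$ this function is Lipschitz, $\psi_h\le h$, and

$$U_h:=\{\psi_h>0\}\subset\{c|\langle\nu,x\rangle|+\varepsilon\|x\|/2<h\}. \tag{5.2}$$

Our assumption and the equality $\int\nabla\psi_h=0$ imply, for small $h$,

$$\int_{U_h}\Delta(\nabla w)\,dx\le\int_{U_h}\Delta(-\varepsilon x/\|x\|)\,dx.$$

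Fix $\varepsilon$ so that $\varepsilon\|v\|+C\max_{\|\eta\|=\varepsilon}\Delta(\eta)\le\delta$. Then (5.1) gives $\int|\langle v,\nabla\psi_h\rangle|\le2\delta|U_h|$.

By (5.2), each line $t\mapsto x+tv$ meets $U_h$ within a parameter interval of length $2h/(c\langle v,\nu\rangle)$. We integrate along these lines and use that $\psi_{2h}\ge h$ on $U_h$:

$$\int\psi_h\le\frac{4\delta}{c\langle v,\nu\rangle}\,h|U_h|\le2^{-n-2}\int\psi_{2h}.$$

Iteration gives $\int\psi_h=O(h^{n+2})$ as $h\to0$. On the other hand, $w$ is Lipschitz and $w(0)=0$, so $\int\psi_h\ge c'h^{n+1}$ with $c'>0$. This is a contradiction. ∎

## 6 Exact conditions for the one-point Strong Maximum Principle

We first identify the hypothesis on $F$ that replaces smoothness.

**Theorem 3** *Let $0<\kappa<+\infty$. The following are equivalent:*

**(a)** *the one-point SMP holds in every densely star-shaped domain;*

**(b)** *it holds in every convex domain containing $0$;*

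**(c)** *the extreme points of $F^0$ are dense in $\partial F^0$.*

*If* (c) *fails, then* (b) *is violated by a Lipschitz minimizer.*

**Proof.** Assume (c), and let $\Omega$ be densely star-shaped. By (2.6), the points with $I(x)=[0,x]$ are dense in $\mathbb R^n$. The set $\{x:[0,x]\subset\Omega\}$ is open and dense in $\Omega$. Hence $G(\Omega)$ is dense in $\Omega$, and Corollary 1 gives (a). Clearly (a) implies (b).

Suppose that (c) fails. By (2.6), $I(x)\ne[0,x]$ for all $x$ in some nonempty open set. Lemma 3, with $O=\mathbb R^n$, gives a point $q\ne0$, a number $s>0$ and a closed ball $A$ disjoint from $[0,q]$, such that $q\in\operatorname{int}B(A\cap\{N=s\})$. Put $T:=N(q)$ and

$$\Omega:=\operatorname{int}\operatorname{co}(\{q\}\cup\varepsilon K),$$

where $0<\varepsilon<T$ is so small that $\overline\Omega\cap A=\varnothing$. Take $\xi\in\partial N(q)$. For $x=(1-t)q+t\varepsilon v$ with $v\in K$ and $0\le t\le1$,

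$$\langle\xi,q-x\rangle\ge t(T-\varepsilon)\ge c\|x-q\|,$$

where $c>0$ does not depend on $x$. In particular $q\in\partial\Omega$, and $q$ is shaded.

Fix $\beta>1$ in the interior of $\operatorname{dom}f$, and take $\bar u$ from Theorem 2. The affine function

$$R(x):=T+\delta+\beta\langle\xi,x-q\rangle$$

is $\beta$-Lipschitz, and is a minimizer by Jensen's inequality. In $\Omega$ we have $R-N\le\delta-(\beta-1)c\|x-q\|$. Since $\bar u\geq N$ and $\bar u(q)>N(q)$, it follows that $R\le\bar u$ in $\Omega$ for small $\delta>0$.

Lemma 4 provides a Lipschitz minimizer $u$ with $N\vee R\le u\le\bar u$ in $\Omega$. It vanishes at $0$ and exceeds $N$ near $q$. So (b) fails. ∎

Condition (c) fails for every polytope. In the plane the set of extreme points is closed, so (c) is equivalent to the smoothness of $F$. In higher dimensions it is weaker.

**Example 1** *For every $n\ge3$ there is a nonsmooth $F$ satisfying* (c).

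The function $P(s,t):=\sqrt{(1-s^2)(1-t^2)}$ is strictly concave on $]-1,1[^2$. Indeed, the geometric mean is concave and strictly increasing in each positive argument, and along any segment at least one of the two factors is strictly concave. Let $F$ be the polar of

$$K:=\{(s,t,y)\in[-1,1]^2\times\mathbb R^{n-2}:\|y\|\le P(s,t)\}.$$

The boundary points of $K$ with $|s|,|t|<1$ are extreme, and they are dense in $\partial K$. But $\partial K$ contains the segment $\{(1,t,0):|t|\le1\}$, so $F$ is not smooth.

We now fix the domain and leave $F$ arbitrary.

**Theorem 4** *Let $0<\kappa<+\infty$, and assume that $f$ is not the function $t\mapsto\kappa(t-1)^+$. Let $\Omega$ be strictly star-shaped. Then the one-point SMP holds in $\Omega$ if and only if $G(\Omega)$ is dense in $\Omega$. When it fails, it is violated by a Lipschitz minimizer.*

**Proof.** Sufficiency is contained in Corollary 1. Suppose that $I(x)\not\subset\Omega$ for all $x$ in a nonempty open set $V_0\subset\Omega$.

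For $t>1$ close to $1$, the set $V:=\Omega\cap tV_0$ is nonempty. By (2.5) and strict star-shapedness, $I(x)\not\subset\overline\Omega$ for $x\in V$, while $[0,x]\subset\Omega$. Apply Lemma 3 with $O=\mathbb R^n\setminus\overline\Omega$, and let $q$ be the point where the ray through $x_1$ meets $\partial\Omega$. The sets $B(Z)$ are mapped into themselves by dilations with ratio at least $1$, so $q$ is shaded. Note also that $p:=(1+\delta)q\notin\overline\Omega$ for every $\delta>0$.

*Case 1: $f'_-(\beta)>\kappa$ for some interior point $\beta>1$ of $\operatorname{dom}f$.* Choose $\lambda_1\in\,]\kappa,f'_-(\beta)[$ such that $\partial f^*(\lambda_1)$ is a singleton $\{t_1\}$. Then $1<t_1<\beta$. Take $\bar u$ from Theorem 2.

Let $q'$ be a point of $\overline\Omega$ nearest to $p$ in the Euclidean distance. Since $\|q'-q\|\le2\delta\|q\|$, we can fix $\delta$ so that $\bar u(q')>N(q')$. Put $r:=\|p-q'\|$ and $\nu:=(p-q')/r$. Take $\xi_1\in\partial N(q')$, and choose $k>0$ so that $\xi_2:=\xi_1+k\nu$ satisfies $t_1<\rho_F(\xi_2)<\beta$. For $\eta>0$ define

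$$\omega(x):=\big(\min\{r-\|x-p\|,\ \eta(\eta-\|x-q'\|)\}\big)^+,\qquad R(x):=\langle\xi_1,x\rangle+k\omega(x).$$

Almost everywhere, either $\|\nabla\omega\|\le\eta$, or $\|x-q'\|<\eta$ and $\nabla\omega=(p-x)/\|p-x\|$. Since $\xi_1,\xi_2\in\operatorname{int}(\beta F)$, the function $R$ is $\beta$-Lipschitz for small $\eta$. In $\Omega$ we have $\omega=0$, hence $R\le N$.

Let $u$ be the minimizer given by Lemma 4. Then $u\ge N$ and $u(0)=0$. Near $q'$ we have $R<\bar u$, and therefore

$$u(q'+x)\ge R(q'+x)=N(q')+\max\{\langle\xi_1,x\rangle,\langle\xi_2,x\rangle\}+o(\|x\|).$$

Suppose that $u(q')=N(q')$. Then $u(q')<\bar u(q')$, so the small perturbations of Lemma 5 keep us in $\mathcal K$ and lower the energy. This is impossible. Thus $u(q')>N(q')$, and by continuity $u>N$ at some points of $\Omega$.

*Case 2: there is no such $\beta$.* Then $f(t)=\kappa(t-1)^+$ in the interior of $\operatorname{dom}f$. By the hypothesis on $f$ and lower semicontinuity, $\operatorname{dom}f=[0,\beta]$ with $1<\beta<+\infty$. Take $\bar u$ from Theorem 2, applied with any constant in $]1,\beta[$. Put

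$$R(x):=N(p)+\beta\delta N(q)-\beta N(p-x).$$

Then $R(q)=N(p)>N(q)$ and $R-N\le\beta\delta N(q)-(\beta-1)N(p-x)$. Hence $R\le\bar u$ for small $\delta$.

The function $R$ is a subminimizer in $\Omega$. Indeed, let $0\le\psi\in W_0^{1,1}(\Omega)$ and $\mathcal E(R-\psi)<+\infty$. Then

$$\langle\nabla R-\nabla\psi,p-x\rangle\le\beta N(p-x)=\langle\nabla R,p-x\rangle\quad\text{a.e. in }\Omega.$$

Therefore

$$0\le\int_\Omega\frac{\langle\nabla\psi,p-x\rangle}{\|p-x\|^{n+1}}\,dx=-\int_\Omega\frac{\psi}{\|p-x\|^{n+1}}\,dx,$$

and $\psi=0$. Lemma 4 now gives a Lipschitz minimizer $u\ge N\vee R$ with $u(0)=0$. It exceeds $N$ near $q$. ∎

**Example 2** *Let $L(\xi)=(\|\xi\|_1^2-1)^+$, and let $\Omega$ be the Euclidean unit ball. The one-point SMP holds for $n=2$ and fails for $n\ge3$.*

Here $\kappa=2$ and $N(x)=\max_i|x_i|$. If $n=2$ and $z\in I(x)$, then $z$ and $x-z$ lie in one of the four right-angled cones on which $N$ is linear. Hence $\langle z,x-z\rangle\ge0$ and $\|z\|\le\|x\|$, so $G(\Omega)=\Omega$.

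For $n\ge3$, consider the convex cone $C:=\{x:N(x)=x_1\}$ and the point $z:=(1,\dots,1)/\sqrt n\in C\setminus\Omega$. We have $z\in I(x)$ for all $x\in z+C$. The vector $y:=(1,-\frac34,\dots,-\frac34)$ lies in $\operatorname{int}C$, and $\langle z,y\rangle<0$. So the open set $(z+\operatorname{int}C)\cap\Omega$ is nonempty, and it misses $G(\Omega)$. Theorem 4 applies.

The function excluded in Theorem 4 is a true exception.

**Example 3** *Let $n=3$, $f(t)=(t-1)^+$, $N(x)=\max\{\|x\|/2,\,x_1,\,x_2\}$, and*

$$\Omega:=\{\|x\|<5,\ x_1<2,\ x_2<1\}.$$

*Then $G(\Omega)$ is not dense in the convex domain $\Omega$, yet the one-point SMP holds there.*

Let $C:=\{x:N(x)=x_1\}$ and $z:=(1,1,0)\in C\setminus\Omega$. The open set $(z+\operatorname{int}C)\cap\Omega$ contains $(\frac32,\frac12,0)$ and misses $G(\Omega)$.

Let $u\ge N$ be a minimizer with $u(0)=0$, and put $w:=u-N$. If $x\in\Omega$ and $N(x)=\|x\|/2$, then $I(x)=[0,x]$ by (2.6). If $x\in\Omega$ and $N(x)=x_2$, then $I(x)\subset\{N<1\}\subset\Omega$. In both cases $w(x)=0$ by Theorem 1. Thus on $\{w>0\}$ we have $\|x\|<4$ and $\nabla N=e_1$. Since $(1,1,\pm1)\in K$, and $\nabla w=0$ a.e. on $\{w=0\}$,

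$$L(\nabla u)\ge\langle z,\nabla w\rangle+|\partial_3w|\quad\text{a.e. in }\Omega. \tag{6.1}$$

Put $\eta:=\min\{1,\,2-x_1,\,1-x_2\}$. Then $0<\eta\le1$ in $\Omega$, and $\eta w\in W_0^{1,1}(\Omega)$. Also $-\nabla\eta\in\{0,e_1,e_2\}$ a.e., so $\rho_F(-\nabla\eta)=-\langle z,\nabla\eta\rangle$. We have

$$\nabla(u-\eta w)=(1-\eta)\nabla u+\eta\nabla N-w\nabla\eta.$$

Convexity and the inequality $L(\xi+\xi')\le L(\xi)+\rho_F(\xi')$ give

$$L(\nabla(u-\eta w))\le(1-\eta)L(\nabla u)-w\langle z,\nabla\eta\rangle.$$

By minimality,

$$\int_\Omega\eta L(\nabla u)\le-\int_\Omega w\langle z,\nabla\eta\rangle=\int_\Omega\eta\langle z,\nabla w\rangle.$$

Together with (6.1), this yields $\partial_3w=0$. Every chord of $\Omega$ parallel to $e_3$ reaches the region $\|x\|>4$, where $w=0$. Hence $u=N$.

## 7 Multi-point versions of the Strong Maximum Principle

For general test functions the exact condition depends on which sets $\Gamma$ are allowed. When $F$ is smooth the sufficiency below is the situation studied in [6, 7], and we claim no novelty for that case.

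**Theorem 5** **(i)** *SMP holds in every convex domain for every test function* (2.4) *with finite $\Gamma$ if and only if $\kappa\in\{0,+\infty\}$ or the extreme points of $F^0$ are dense in $\partial F^0$. The same is true with at most countable compact sets in the place of finite ones.*

**(ii)** *SMP holds in every convex domain for every test function* (2.4) *with compact $\Gamma$ if and only if $\kappa\in\{0,+\infty\}$ or $F$ is smooth.*

**Proof.** If $\kappa\in\{0,+\infty\}$, Theorem 1(i) applies at every point of a convex domain. Let $0<\kappa<+\infty$.

**(i)** Necessity follows from Theorem 3. The extreme points of $K$ form a $G_\delta$ set. If they are dense in $\partial K$, then $E:=\{x\ne0:I(x)=[0,x]\}$ is a dense $G_\delta$ subset of $\mathbb R^n$. So is $\bigcap_{y\in\Gamma}(y+E)$ when $\Gamma$ is at most countable. For $q\in\Omega$ in this intersection, (3.1) and convexity give $J(q)\subset\Omega$. We conclude by Theorem 1(ii) and continuity.

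**(ii)** If $F$ is smooth, then $J(q)\subset\Omega$ for all $q\in\Omega$, and Theorem 1(ii) applies.

Otherwise $\partial K$ contains a segment $[v-e,v+e]$ with $e\ne0$. Take $\xi\in\partial N(v)$ and write $t(x):=\langle\xi,x\rangle$, so that $t(v)=1$ and $t(e)=0$. Let $\ell$ be a linear form with $\ell(v)=0$ and $\ell(e)=1$. For $0<\delta\le1/(4\|\xi\|)$ put

$$\Gamma:=\{x:t(x)=0,\ \|x\|\le\delta\},\qquad\theta:=0,\qquad\Omega:=\operatorname{int}\operatorname{co}\big(\{v\}\cup\{\|x\|\le2\delta\}\big).$$

Then $\hat u\ge t$, with equality on $\Gamma+\mathbb R^+v$. For $x=(1-\mu)v+\mu p$ with $\|p\|\le2\delta$ and $0\le\mu\le1$,

$$t(x)\le1-\mu/2,\qquad\|x-t(x)v\|\le2\delta\mu(1+\|\xi\|\|v\|).$$

Hence there is $t_*\in\,]0,1[$, independent of $\delta$, such that $\hat u=t$ on $\Omega\cap\{t>t_*\}$. Fix $t_*<t_1<t_0<1$. Take $\delta$ so small that

$$|\ell|<\min\{t_1-t_*,\ t_0-t_1,\ \kappa\}\quad\text{on }\overline\Omega.$$

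Choose $\beta>1$ in the interior of $\operatorname{dom}f$. Put $\lambda(t):=\min\{\kappa+t-t_0,\,f'_-(\beta)\}$ for $t\ge t_0$, and define $g$ by (4.5). Set

$$u:=\hat u+g(t)-t,\qquad\sigma:=\begin{cases}\kappa\,\mathbf 1_{\{t-\ell>t_1\}}\,(v+e),&t<t_0,\\ \lambda(t)\,v-\lambda'(t)\,\ell\,e,&t>t_0.\end{cases}$$

Each of the two expressions for $\sigma$ is divergence free. On both sides of $\Omega\cap\{t=t_0\}$ the trace of $\langle\xi,\sigma\rangle$ equals $\kappa$. So $\operatorname{div}\sigma=0$ in $\Omega$.

On $\Omega\cap\{t\le t_*\}$ we have $\sigma=0$ and $\nabla u\in F$. On the rest of $\Omega$ we have $\nabla u=g'(t)\xi$. There $\sigma$ is a point of $[v-e,v+e]$ multiplied by an element of $\partial f(g'(t))$, because $|\lambda'\ell|\le\kappa\le\lambda$. By (2.1), $\sigma\in\partial L(\nabla u)$ a.e., and so $u$ is a minimizer.

Finally, $u\ge\hat u$ in $\Omega$ and $u=0$ on $\Gamma$, while $u>\hat u$ on the nonempty set $\Omega\cap\{t>t_0\}$. ∎

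In particular, for the gauges of Example 1 and $0<\kappa<+\infty$, the principle holds on convex domains for all finite sets $\Gamma$, but fails on some convex domain when $\Gamma$ is a flat disc.
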